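\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[A Short Proof of Disclosure Prevention]{A Short Proof of Disclosure Prevention with Pointwise Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saeidian, Cervia, Oechtering and Skoglund proved that a mechanism whose \emph{pointwise maximal leakage} (PML) is at most $\epsilon$ discloses no attribute of min-entropy greater than $\epsilon$, whatever full-support prior the adversary holds. We derive this theorem from the definitions with Bayes' rule and one chain of elementary inequalities. The argument needs no auxiliary lemma, no data-processing inequality and no limit. It also gives an explicit lower bound on the adversary's remaining uncertainty, which one more inequality makes optimal. Finally, it extends to arbitrary alphabets, where the \emph{ubiquity of disclosures}, on which the original proof rests, is false.
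\end{abstract}

\maketitle

\section{Introduction}

An \emph{inferential} privacy guarantee compares what an adversary knows before and after seeing the output of a mechanism. \citet{DN10} showed that a useful mechanism cannot prevent every disclosure when the adversary has arbitrary auxiliary information, so such a guarantee must specify which features of the secret $X$ it protects. \citet{SCOS25} proposed to protect the features that are hard to guess under the true distribution of $X$. Their main theorem says that pointwise maximal leakage \citep{SCOS23a} achieves this: if the leakage is at most $\epsilon$, then no attribute with min-entropy above $\epsilon$ is disclosed to any adversary.

The content of the theorem is in the words ``any adversary''. Both hypotheses concern the true distribution $P_X$, while the conclusion concerns an adversary who updates a different prior $Q_X$. The original proof, the only one we know of, has two stages \citep[Apps.~A.1 and~A.2]{SCOS25}. One stage treats the adversary $P_X$, using an entropy inequality and the pre-processing inequality for PML. The other is a separate theorem, the \emph{ubiquity of disclosures}, which carries the conclusion over to $Q_X$. It is proved by computing the density of one posterior with respect to another, bounding this density uniformly through the data-processing inequality for R\'enyi divergence, summing over the values of the attribute, and passing to a limit.

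\subsection{Overview and Contributions}
We show that the posteriors never need to be compared. Observing an outcome with leakage at most $\epsilon$ amounts to conditioning on an event of true probability $e^{-\epsilon}$. An attribute with min-entropy $h>\epsilon$ takes each value with probability at most $e^{-h}$. Whichever value is guessed, the guess is therefore wrong on a part of the event with probability at least $e^{-\epsilon}-e^{-h}$. An adversary with a full-support prior can discount this part only by a fixed factor, and conditioning on the event can only increase its probability.

The note contains the following results.
\begin{itemize}
\item We prove the disclosure prevention theorem \citep[Thm.~3.5]{SCOS25} under its original hypotheses and with an explicit bound (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}, and it uses no other result.
\item We find the optimal form of the bound (Proposition~\ref{prop:sharp}). We also give a short proof of the ubiquity theorem, which is of independent interest (Theorem~\ref{thm:ubiq}).
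\item We extend disclosure prevention to arbitrary alphabets (Theorem~\ref{thm:general}) and show that the ubiquity theorem does not extend (Example~\ref{ex:fail}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation and Terminology}
We work in the setting of \citet{SCOS25}. Except in Section~\ref{sec:general}, the secret $X$ has a finite alphabet $\cX$, and $\cP_\cX$ is the set of distributions with full support on $\cX$. The true distribution is $P_X\in\cP_\cX$, and an \emph{adversary} is a prior $Q_X\in\cP_\cX$. Lowercase letters denote mass functions and densities. For a function $f$ on $\cX$, we write $\E_P[f]$ and $\E_Q[f]$ for its means under $P_X$ and $Q_X$. Logarithms are natural.

A \emph{mechanism} $P_{Y\mid X}$ has densities $p_{Y\mid X=x}$ with respect to a $\sigma$-finite measure on a set $\cY$, which may be infinite. An \emph{attribute} $U$ has a finite alphabet $\cU$, is generated from $X$ by a kernel $P_{U\mid X}$, and is conditionally independent of $Y$ given $X$. With $q_Y(y)=\sum_x p_{Y\mid X=x}(y)\,q_X(x)$, the adversary's posteriors are
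\[
q_{X\mid Y=y}(x)=\frac{p_{Y\mid X=x}(y)\,q_X(x)}{q_Y(y)},
\qquad
q_{U\mid Y=y}(u)=\sum_{x\in\cX}p_{U\mid X=x}(u)\,q_{X\mid Y=y}(x).
\]
The same formulas define the posteriors of any other prior. If $q_Y(y)=0$, the posterior is by convention the prior. This happens exactly when $p_{Y\mid X=x}(y)=0$ for all $x$, so it happens for all priors at once.

\subsection{Min-entropy and Disclosure}
The \emph{min-entropy} of a distribution $P_U$ is $H_\infty(P_U)=-\log\max_u p_U(u)$.

\begin{defi}[Disclosure {\citep[Def.~3.3]{SCOS25}}]
A mechanism \emph{discloses} $U$ to the adversary $Q_X$ if $\inf_{y\in\cY}H_\infty(Q_{U\mid Y=y})=0$. Equivalently,
\[
\inf_{y\in\cY}\,\min_{u\in\cU}\,\bigl(1-q_{U\mid Y=y}(u)\bigr)=0 .
\]
\end{defi}

\subsection{Pointwise Maximal Leakage}

\begin{defi}[PML {\citep{SCOS23a}}]\label{def:pml}
The pointwise maximal leakage from $X$ to $y\in\cY$ is
\[
\ell(X\to y)=\log\max_{x\in\cX}\frac{p_{X\mid Y=y}(x)}{p_X(x)} .
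\]
A mechanism satisfies \emph{$(\epsilon,P_X)$-PML} if $\ell(X\to y)\le\epsilon$ for every $y\in\cY$.
\end{defi}

This is the form of the condition used in the original proof. \citet{SCOS25} also state it through a guessing game, and as an almost-sure bound for continuous densities. Appendix~\ref{app:defs} checks that those forms imply this one.

\section{Disclosure Prevention}\label{sec:main}

All proofs for this section are in Appendix~\ref{app:A}.

\subsection{Why Does a Wrong Prior Not Lead to Disclosure?}
The adversary enters our bound through the single number
\begin{equation}\label{eq:c}
c\coloneqq\min_{x\in\cX}\frac{q_X(x)}{p_X(x)}\in(0,1].
\end{equation}

\begin{thm}[Disclosure prevention via PML]\label{thm:main}
Let $\epsilon\ge0$, let $P_{Y\mid X}$ satisfy $(\epsilon,P_X)$-PML, and let $U$ be an attribute with $h\coloneqq H_\infty(P_U)>\epsilon$. For every $Q_X\in\cP_\cX$, $y\in\cY$ and $u\in\cU$,
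\begin{equation}\label{eq:main}
1-q_{U\mid Y=y}(u)\;\ge\;c\,\bigl(e^{-\epsilon}-e^{-h}\bigr)\;>\;0 .
\end{equation}
In particular, $P_{Y\mid X}$ does not disclose $U$ to any adversary in $\cP_\cX$.
\end{thm}

The last sentence is Theorem~3.5 of \citet{SCOS25}. To see why it holds, fix $y$ and let $A$ be an event that, given $X=x$ and independently of $U$, occurs with probability
\[
w(x)=e^{-\epsilon}\,\frac{p_{X\mid Y=y}(x)}{p_X(x)} .
\]
The PML condition says precisely that $w\le1$, and $A$ has true probability $e^{-\epsilon}$. As $w$ is proportional to the likelihood of $y$, learning that $A$ occurred has the same effect as observing $y$, \emph{whatever the prior}. Writing $P$ and $Q$ for probabilities under the two priors, we get
\[
Q(U\ne u\mid A)\;\ge\;Q(A,\,U\ne u)\;\ge\;c\,P(A,\,U\ne u)\;\ge\;c\,\bigl(P(A)-P(U=u)\bigr).
\]
This is the whole argument. Appendix~\ref{app:main} writes it out in terms of sums over $\cX$.

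\subsection{How Much Uncertainty Remains?}
One more inequality gives the best bound that can be stated in terms of $\epsilon$, $h$ and $c$.

\begin{prop}\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, for every $Q_X\in\cP_\cX$ and $y\in\cY$,
\begin{equation}\label{eq:sharp}
H_\infty(Q_{U\mid Y=y})\;\ge\;\log\frac{1-c+c\,e^{-\epsilon}}{1-c+c\,e^{-h}} .
\end{equation}
For all $0<\epsilon<h$ and $c\in(0,1]$, equality holds in an example with $|\cX|=3$ and $|\cY|=2$.
\end{prop}

For $c=1$, that is, $Q_X=P_X$, the right-hand side is $h-\epsilon$, the bound that \citet[App.~A.2]{SCOS25} obtain for this adversary. In their conclusions, they remark that other notions of disclosure may call for restrictions on the adversary's prior. Proposition~\ref{prop:sharp} quantifies this when disclosure means a posterior min-entropy below a threshold $\eta>0$. Such a disclosure is excluded if $\eta$ is at most the right-hand side of \eqref{eq:sharp}, and for $\epsilon>0$ it can occur otherwise.

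\subsection{Ubiquity of Disclosures}
The results above do not use the ubiquity theorem \citep[Thm.~3.4]{SCOS25}. That theorem also has a short proof, which is a condensed form of the original comparison of posteriors.

\begin{thm}[Ubiquity of disclosures]\label{thm:ubiq}
Let $Q_X,R_X\in\cP_\cX$, and set $\alpha=\min_x q_X(x)/r_X(x)$ and $\beta=\min_x r_X(x)/q_X(x)$. For every mechanism, every attribute $U$, and all $y\in\cY$ and $u\in\cU$,
\[
1-q_{U\mid Y=y}(u)\;\ge\;\alpha\beta\,\bigl(1-r_{U\mid Y=y}(u)\bigr).
\]
Hence an attribute disclosed to $Q_X$ is also disclosed to $R_X$.
\end{thm}

Comparing posteriors requires bounds on the ratio of the priors in both directions. The proof of Theorem~\ref{thm:main} needs only the lower bound \eqref{eq:c}, and the next section relaxes that as well.

\section{Secrets on General Alphabets}\label{sec:general}

Now let $\cX$ be any measurable space, and let $p_{Y\mid X=x}(y)$ be jointly measurable in $(x,y)$. Sums over $\cX$ become integrals, and attributes still have finite alphabets. An adversary is any prior $Q_X$ that is mutually absolutely continuous with $P_X$. We write $L=dQ_X/dP_X$. Following the extension of PML in \citet{SCOS23b}, the outcomes with leakage at most $\epsilon$ form the set
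\[
\cY_\epsilon=\bigl\{y:\ 0<p_Y(y)<\infty\ \text{ and }\ p_{Y\mid X=x}(y)\le e^{\epsilon}p_Y(y)\text{ for $P_X$-almost every }x\bigr\}.
\]
In this setting, $(\epsilon,P_X)$-PML means that $P_Y(\cY_\epsilon)=1$.

\begin{thm}[Disclosure prevention on general alphabets]\label{thm:general}
Let $U$ be an attribute with $h\coloneqq H_\infty(P_U)>\epsilon\ge0$, and let $Q_X$ be an adversary. For all $y\in\cY_\epsilon$, $u\in\cU$ and $\gamma>0$,
\[
1-q_{U\mid Y=y}(u)\;\ge\;\gamma\,\bigl(e^{-\epsilon}-e^{-h}-P_X(L<\gamma)\bigr).
\]
The right-hand side is positive for small $\gamma$, so $\inf_{y\in\cY_\epsilon}H_\infty(Q_{U\mid Y=y})>0$.
\end{thm}

The proof, in Appendix~\ref{app:B}, changes one inequality in the proof of Theorem~\ref{thm:main}. The ubiquity theorem, which places no condition on the mechanism, already fails on a countable alphabet.

\begin{exa}\label{ex:fail}
Let $X=(N,B)$, where $B$ is a bit and, under both priors, $N=n$ with probability $2^{-n}$ for $n\ge1$. Given $N=n$, let $B=1$ with probability $1/2$ under $P_X$ and with probability $1/(n+1)$ under $Q_X$. Both priors have full support. Take $Y=N$ and $U=B$. Then $H_\infty(Q_{U\mid Y=n})=\log(1+1/n)\to0$, while $H_\infty(P_{U\mid Y=n})=\log2$ for all $n$. So $U$ is disclosed to $Q_X$ but not to $P_X$.
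\end{exa}

\section{Other Related Works}

\subsection*{Updating as conditioning.}
The event $A$ is a classical device. \citet[Thm.~2.1]{DZ82} showed that one discrete distribution arises from another by conditioning on a larger space exactly when their ratio is bounded. Accepting a draw from the prior with probability proportional to the likelihood is the rejection method of \citet{vN51}, which \citet{SG92} applied to Bayesian updating. What we add is the observation that PML fixes the true probability of this event while the same event serves every adversary.

\subsection*{Robustness to the prior.}
The priors with $Q_X\ge cP_X$ form a contamination class around $P_X$. The range of posterior probabilities over such classes was studied by \citet{Hub73} and \citet{BB86}. Proposition~\ref{prop:sharp} is a bound of that type, with the likelihood controlled by PML. The calculation behind Theorem~\ref{thm:ubiq} is standard for density-ratio classes of priors \citep{DH81}. For PML itself, \citet[Cor.~2]{GSOS25} bound the leakage under priors within $\ell_1$-distance less than $2e^{-\epsilon}$ of $P_X$. Theorem~\ref{thm:main} bounds the posterior probability of a correct guess instead, and applies at any distance.

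\section{Conclusions}

Disclosure prevention via PML comes down to one fact: an event of probability $e^{-\epsilon}$ cannot fit inside an event of probability at most $e^{-h}$. Using this fact before normalizing the posterior removes the need to compare the posteriors of different adversaries. The resulting proof is shorter, leads to an optimal bound, and works on any alphabet.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $y$ and $u$, and put
\[
w(x)=e^{-\epsilon}\,\frac{p_{X\mid Y=y}(x)}{p_X(x)},
\qquad
g(x)=p_{U\mid X=x}(u).
\]
Both functions take values in $[0,1]$, the first by the PML condition. Their true means are $\E_P[w]=e^{-\epsilon}$ and $\E_P[g]=p_U(u)\le e^{-h}$. By Bayes' rule, $w$ is a positive multiple of $x\mapsto p_{Y\mid X=x}(y)$, or a positive constant if $p_Y(y)=0$. In both cases $q_{X\mid Y=y}=w\,q_X/\E_Q[w]$. Therefore
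\begin{equation}\label{eq:chain}
1-q_{U\mid Y=y}(u)
=\frac{\E_Q[w(1-g)]}{\E_Q[w]}
\ge\E_Q[w(1-g)]
\ge c\,\E_P[w(1-g)]
\ge c\,\bigl(e^{-\epsilon}-e^{-h}\bigr),
\end{equation}
where the three inequalities use $w\le1$, $q_X\ge c\,p_X$, and $w(1-g)\ge w-g$, in this order. The bound is positive and does not depend on $y$ or $u$, so $U$ is not disclosed to $Q_X$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Keep the notation above, and let $s=e^{-\epsilon}$ and $t=e^{-h}$. We have $q_{U\mid Y=y}(u)=b/(a+b)$ with $a=\E_Q[w(1-g)]$ and $b=\E_Q[wg]$. By \eqref{eq:chain}, $a\ge c(s-t)>0$. Also,
\[
b\le1-\E_Q[1-g]\le1-c\,\E_P[1-g]\le1-c+ct .
\]
Since $b/(a+b)$ is increasing in $b$ and nonincreasing in $a$, we get $q_{U\mid Y=y}(u)\le(1-c+ct)/(1-c+cs)$ for every $u$. This is \eqref{eq:sharp}.

For equality, let $0<t<s<1$ and $\cX=\{1,2,3\}$, and take
\[
p_X=(t,\ s-t,\ 1-s),\qquad q_X=\bigl(1-c+ct,\ c(s-t),\ c(1-s)\bigr).
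\]
These priors have full support and satisfy \eqref{eq:c}. Fix an integer $k\ge1/t$. Let $U=0$ if $X=1$, and let $U$ be uniform on $\{1,\dots,k\}$ otherwise. Then $\max_u p_U(u)=t$, so $H_\infty(P_U)=h$. Let $Y\in\{0,1\}$, with $p_{Y\mid X=x}(1)=1-s$ for $x\in\{1,2\}$ and $p_{Y\mid X=3}(1)=0$. Then $p_Y(1)=s(1-s)$ and $p_Y(0)=s+(1-s)^2\ge s$. Hence $\ell(X\to1)=\epsilon$ and $\ell(X\to0)=-\log p_Y(0)\le\epsilon$, so the mechanism satisfies $(\epsilon,P_X)$-PML. Finally,
\[
q_{U\mid Y=1}(0)=\frac{q_X(1)}{q_X(1)+q_X(2)}=\frac{1-c+ct}{1-c+cs},
\]
so \eqref{eq:sharp} is an equality at $y=1$. \qed

\subsection{Proof of Theorem~\ref{thm:ubiq}}
Let $g(x)=p_{U\mid X=x}(u)$ and $v(x)=p_{Y\mid X=x}(y)$, replacing $v$ by the constant $1$ if it vanishes identically. Since $q_X\ge\alpha\,r_X$ and $q_X\le r_X/\beta$,
\[
1-q_{U\mid Y=y}(u)=\frac{\E_Q[v(1-g)]}{\E_Q[v]}\ge\frac{\alpha\,\E_R[v(1-g)]}{\E_R[v]/\beta}=\alpha\beta\,\bigl(1-r_{U\mid Y=y}(u)\bigr).
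\]
As $\alpha\beta>0$, taking the infimum over $y$ and $u$ gives the last claim. \qed

\section{Proofs for Section~\ref{sec:general}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:general}}
Fix $y\in\cY_\epsilon$ and $u$. Put $w(x)=e^{-\epsilon}p_{Y\mid X=x}(y)/p_Y(y)$ and $g(x)=p_{U\mid X=x}(u)$. Then $0\le w\le1$ almost surely under $P_X$, and hence under $Q_X$. As before, $\E_P[w]=e^{-\epsilon}$ and $\E_P[g]\le e^{-h}$. Since $L>0$ almost surely, $0<\E_Q[w]\le1$. The function $f=w(1-g)$ lies in $[0,1]$ almost surely, so $Lf\ge\gamma\,(f-\mathbf 1_{\{L<\gamma\}})$ almost surely. Thus
\[
1-q_{U\mid Y=y}(u)=\frac{\E_Q[f]}{\E_Q[w]}\ge\E_P[Lf]\ge\gamma\,\bigl(e^{-\epsilon}-e^{-h}-P_X(L<\gamma)\bigr).
\]
Finally, $P_X(L<\gamma)\to P_X(L=0)=0$ as $\gamma\downarrow0$. \qed

\section{Other Forms of the PML Condition}\label{app:defs}

\subsection{The Guessing Form}
PML was originally defined as the logarithm of the supremum, over attributes $V$, of $\max_v p_{V\mid Y=y}(v)/\max_v p_V(v)$. This equals the expression in Definition~\ref{def:pml} \citep[Thm.~1]{SCOS23a}. We need only one direction, which follows from a special case of the shattering construction of \citet{IWK20}. Given $x$, fix an integer $k\ge1/p_X(x)$. Let $V=0$ if $X=x$, and let $V$ be uniform on $\{1,\dots,k\}$ otherwise. Then $\max_v p_V(v)=p_X(x)$ and $p_{V\mid Y=y}(0)=p_{X\mid Y=y}(x)$. A bound of $\epsilon$ on the guessing form therefore gives $p_{X\mid Y=y}(x)\le e^\epsilon p_X(x)$.

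\subsection{The Almost-Sure Form}
Suppose that $\ell(X\to y)\le\epsilon$ is assumed only for $P_Y$-almost every $y$. As in \citet{SCOS25}, let the densities be continuous, and let the reference measure give positive mass to every nonempty open set, as counting and Lebesgue measure do. The exceptional set $\{y:\max_x p_{Y\mid X=x}(y)>e^\epsilon p_Y(y)\}$ is open, and $p_Y$ is positive on it. Being $P_Y$-null, it is empty. Without these regularity assumptions, the proof in Appendix~\ref{app:main} still gives \eqref{eq:main} at every $y$ with $\ell(X\to y)\le\epsilon$.

\end{document}
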